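# The Exact Influence of Corrupt Users on Histograms in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrupt user of a trusted curator gets one vote in a histogram. In the shuffle private protocol of Cheu and Zhilyaev, where each user sends $k+1$ messages, a corrupt user gets about $k+1$ votes in each of the $d$ bins. We show that the optimal number is $1+1/k$, so additional messages can improve robustness. Our protocol has logarithmic error and short messages. With an analyzer based on linear programming, its bound applies to the votes cast in all bins combined. We prove a matching lower bound for every protocol with $n$ users, $d\ge\sqrt n$ bins and error $o(n^{1/4})$. The attack reads the shuffled honest messages in general, but need not do so when each user's messages are independent.

## 1 Introduction

A curator who holds the data of $n$ users can publish a differentially private histogram with logarithmic error in each count [DMNS06]. The shuffle model [BEM+17, CSUZZ19] replaces the curator with a service that only permutes messages. With one message per user, the error on large domains is $\tilde\Theta(n^{1/4})$ [GGKPV21]. Cheu and Zhilyaev [CZ22] showed that a second message restores logarithmic error. In their protocol, each user submits one real report and $k\ge1$ reports from fake users.

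Anonymity also helps users who wish to skew the result. Even if the analyzer enforces a budget of $k+1$ messages per user, a corrupt user can spend the whole budget on real-looking reports. We use *influence* for the number of votes that such a user controls. The protocol of [CZ22] has influence about $k+1$ on each bin, and its authors attribute this robustness to its low message complexity. A curator has influence 1. This leads to our first question:

> *What is the least influence that an accurate shuffle protocol with $k+1$ messages must grant a corrupt user?*

A bound for each bin does not say how many bins can be attacked together. An all-ones message in [CZ22] votes for every bin, so a coalition that can promote one item can replace an entire top-$t$ list. Against a curator, the coalition would have to divide its votes among its targets. Hence a second question:

> *Can a shuffle protocol with few messages limit a corrupt user to a constant number of votes in total?*

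### 1.1 Our Contributions

Both questions lead to the same constant. Errors below are in counts; dividing by $n$ gives frequencies.

**Theorem 1.1 (Informal).** *Fix constants $\varepsilon\le1$ and $k\ge1$. Let $\delta=1/\mathrm{poly}(n)$ and $\sqrt n\le d\le\mathrm{poly}(n)$.*

*i. There is an $(\varepsilon,\delta)$-shuffle private protocol with $k+1$ messages of $O(\log n)$ bits, error $O(\log n)$, and influence $1+\frac1k+o(1)$ on each bin.*

*ii. For any constant $\eta>0$, a polynomial-time analyzer for the same messages has error $O(\log n)$ and influence $(1+\eta)(1+\frac1k)$ on all bins combined.*

*iii. Every $(\varepsilon,\delta)$-shuffle private protocol with $k+1$ messages and error $o(n^{1/4})$ has influence at least $1+\frac1k-o(1)$ on some bin.*

Parts *i* and *iii* show that the per-bin influence of [CZ22] is optimal for two messages. For larger budgets their influence grows, while the optimum decreases toward that of a curator. No constant budget reaches it. Part *ii* reduces the total influence of two-message protocols from $\Omega(d)$ in [CZ22] and $\Omega(d/n)$ in [LWY22] to nearly 2.

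We also determine the minimax error against a known number $m$ of corrupt users. For $\log n\ll m\ll n^{1/4}$, it is $(1+\frac1{2k}+o(1))m$ (Corollary 5.4).

Part *iii* allows arbitrary analyzers, correlated messages and public randomness. Its attack reads the shuffled honest messages, a power that our upper bounds and that of [CZ22] tolerate. Appendix A dispenses with this power when a user's messages are independent, or when the analyzer adds up per-message scores. We do not know whether it can be dispensed with for all protocols. Appendix B shows that a separate shuffler for each message does not improve the constant.

**Techniques.** Our randomizer reverses the proportions in [CZ22]: each user sends $k$ real reports and one fake. A report is then worth $1/k$ of a vote, and cheating gains only one report. To bound total influence, the analyzer keeps as much of the transcript as can be explained by one bin per message plus limited noise.

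The lower bound shows that one message per user can always be treated as a fake. Privacy forces the message distributions of different inputs to overlap by about $1/\sqrt n$. Around $\sqrt n$ users therefore send a message from the overlap, and a change of order $n^{1/4}$ in their number is hard to detect. For that many users, changing the input requires changing only $k$ of the $k+1$ messages.

### 1.2 Related Work

Cheu, Smith and Ullman [CSU21] prove that manipulation is unavoidable in the local model, using attacks that are hard to distinguish from a change in the data. Cao, Jia and Gong [CJG21] give local attacks that promote many items with one report.

In the shuffle model, Asi et al. [AFN+24] prove manipulation lower bounds for vector summation when the analyzer adds the messages. Wang et al. [WLH+26] defend against message flooding with a tree of shufflers, at a polylogarithmic cost per corrupt user. Murakami, Sei and Eriguchi [MSE25] obtain robustness by trusting the shuffler to add the noise. For shuffle private histograms with a message budget, we know of no earlier protocol with polylogarithmic error and influence below 2 on large domains. Nor do we know of a general lower bound above the trivial value 1.

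For $k=1$, our randomizer and its privacy proof are essentially those of Luo, Wang and Yi [LWY22]. Several real reports per user also appear in the count-min protocol of Ghazi et al. [GGKPV21]. Reweighting data by a convex program is familiar from robust statistics [DKK+16].

The case $k=0$ of our lower bound recovers the single-message bound of [GGKPV21]. They also use the fact that overlap between message distributions causes error. Their proof proceeds through mutual information, whereas we bound the overlap directly.

| Source | Messages per user | Bits per message | Per-bin influence | Total influence |
|---|---|---|---|---|
| [CZ22] | $k+1$ | $d$ | $k+1$ | $\Omega(d)$ |
| [LWY22] | at most 2 | $O(\log n)$ | $2$ | $\Omega(d/n)$ |
| Thms. 3.3 and 4.1, respectively | $k+1$ | $O(\log n)$ | $1+\frac1k$ | $(1+\eta)(1+\frac1k)$ |
| Cor. 5.3 | $k+1$ | any | $\ge1+\frac1k$ | $\ge1+\frac1k$ |

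*Table 1: Influence at error $O(\log n)$ in the setting of Theorem 1.1 with $d\ge n$, omitting $o(1)$ terms. Entries for prior work are computed from the published analyzers. Their total influence comes from repeating a message that counts toward many bins.*

## 2 Preliminaries

### 2.1 Differential Privacy and the Shuffle Model

An algorithm $\mathcal M$ on $[d]^n$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal M(\vec x)\in S]\le e^\varepsilon\Pr[\mathcal M(\vec x\,')\in S]+\delta$ for all events $S$ and all $\vec x,\vec x\,'$ that differ in one entry. This property survives post-processing. Throughout, $d\ge2$ and $\delta\le1/2$.

A shuffle protocol consists of a randomizer $\mathcal R$ and an analyzer $\mathcal A$. As in [CZ22], all users run the same randomizer. The analyzer receives the multiset of all messages, which we call the *transcript*. Both algorithms may depend on $n$ and read a public random string $\sigma$ that is independent of the data. Messages and public strings come from countable sets. The protocol is $(\varepsilon,\delta)$-*shuffle private* if the transcript is $(\varepsilon,\delta)$-differentially private for each value of $\sigma$.

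A protocol has *budget* $k+1$ if every user, honest or corrupt, is limited to $k+1$ messages. Blind signatures can enforce this [CZ22]. We pad with blanks so that everyone sends exactly $k+1$ messages. The number of blanks is determined by the rest of the transcript, so padding reveals nothing.

### 2.2 Notation for Manipulation Attacks

In an *attack*, $m\le n/2$ corrupt users send $(k+1)m$ arbitrary messages. These may depend on the data, on $\sigma$, and on the multiset of honest messages. The attack is *blind* if it ignores the honest messages, as in [CSU21]. Let $h_j$ be the number of honest users who hold $j$, and let $\vec z\in\mathbb R^d$ be the analyzer's output.

**Definition 2.1.** A protocol has *per-bin influence $\rho$ with error $\alpha$* if there are $\rho_+,\rho_-\ge0$ with $\rho_++\rho_-\le\rho$ such that the following holds. For every dataset, every $m\le n/2$ and every attack, with probability at least $9/10$ we can write
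$$\vec z=\vec h+\vec g-\vec\ell+\vec e,$$
where $\vec g,\vec\ell\ge0$, $\|\vec g\|_\infty\le\rho_+m$, $\|\vec\ell\|_\infty\le\rho_-m$ and $\|\vec e\|_\infty\le\alpha$. It has *total influence $\rho$ with error $\alpha$* if the bounds on $\vec g$ and $\vec\ell$ hold in the $\ell_1$ norm.

Here $\vec g$ counts votes added and $\vec\ell$ counts votes suppressed. A bound on total influence implies the same bound per bin.

## 3 Our Histogram Protocol

Fix $k\ge1$, $\varepsilon\in(0,1]$ and $n\ge\frac{192k^2}{\varepsilon^2}\ln\frac{6k}\delta$. Let $N=(k+1)n$, and let $q=2^{-\tau}$ be the smallest power of two with
$$q\ge\frac{96k^2}{\varepsilon^2n}\ln\frac{6k}\delta .$$
Then $q\le1/2$. Embed $[d]$ in a field $\mathbb F$ of size $2^{\max(\tau,\lceil\log_2d\rceil)}$, and let $H_a(x)$ be the first $\tau$ bits of the product $ax$.

A message is a pair $(a,v)\in\mathbb F\times\{0,1\}^\tau$. It *covers* bin $j$ if $H_a(j)=v$. Blank or malformed messages cover nothing. The protocol $\mathcal P_{\rm rep}$ consists of the next two algorithms.

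> **Algorithm 1: $\mathcal R_{\rm rep}$, a randomizer with repeated reports**
>
> On input $x$, send $k$ *real* messages $(a,H_a(x))$, each with a fresh uniform $a$. Also send one uniformly random *fake* message.

> **Algorithm 2: $\mathcal A_{\rm rep}$, a counting analyzer**
>
> For each $j$, let $c_j$ be the number of messages that cover $j$. Output $z_j=\dfrac{c_j-qN}{k(1-q)}$.

Call an honest message *stray for $j$* if it covers $j$ but is not a real message of a user who holds $j$. Let $X_j$ be the number of such messages, and set
$$\Delta=\sqrt{2qN\ln20d}+\ln20d .$$
The analysis rests on two claims.

**Claim 3.1.** *With probability at least $9/10$, every $j$ satisfies*
$$\big|X_j-q\big(N-(k+1)m-kh_j\big)\big|\le\Delta .$$

**Claim 3.2.** *The multiset of messages sent by any $n/2$ or more honest users is $(\varepsilon,\delta)$-differentially private.*

**Theorem 3.3.** *The protocol $\mathcal P_{\rm rep}$ has the following properties.*

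*a. Each user sends $k+1$ messages of $O(\log dn)$ bits.*

*b. It is $(\varepsilon,\delta)$-shuffle private, even if half of the users withhold their messages.*

*c. It has per-bin influence $\frac{1+1/k}{1-q}$ with error*
$$\alpha_0=\frac{2\Delta}k=O\left(\frac1\varepsilon\sqrt{k\log\frac k\delta\,\log d}+\frac{\log d}k\right).$$

*Proof.* Part *a* holds because $q\ge1/n$. Part *b* is Claim 3.2. For Part *c*, let $C_j\in[0,(k+1)m]$ be the number of corrupt messages that cover $j$. Since $c_j=kh_j+X_j+C_j$,
$$z_j-h_j=\frac{X_j-q(N-(k+1)m-kh_j)}{k(1-q)}+\frac{C_j-q(k+1)m}{k(1-q)} .$$
On the event of Claim 3.1, the first term has magnitude at most $\alpha_0$. The second lies in $[-\rho_-m,\rho_+m]$, where $\rho_+=1+\frac1k$ and $\rho_-=\frac q{1-q}\rho_+$. ∎

The error bound grows roughly as $\sqrt k$. We do not know whether this is necessary at influence $1+1/k$.

### 3.1 Accuracy of $\mathcal P_{\rm rep}$

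*Proof of Claim 3.1.* A fake message covers $j$ with probability $q$. So does a real message for $x\ne j$, because $a(x-j)$ is uniform and truncation is linear. Honest messages are independent, so $X_j\sim\mathrm{Bin}(N-(k+1)m-kh_j,\,q)$. Its variance is at most $qN$. By Bernstein's inequality, it deviates from its mean by more than $\Delta$ with probability at most $2/(20d)$. A union bound over $j$ finishes the proof. ∎

### 3.2 Privacy of $\mathcal P_{\rm rep}$

*Proof of Claim 3.2.* First consider one real message for $x$, shuffled with the $F\ge n/2$ honest fakes. Put $\varepsilon_0=\varepsilon/k$ and $\delta_0=\delta/(3k)$, so that $\Lambda:=qF\ge48\varepsilon_0^{-2}\ln(2/\delta_0)$.

A real message for $x$ is a uniform message conditioned on covering $x$. Hence the probability of a shuffled sequence is $c_x$ times a constant that does not depend on $x$. The likelihood ratio between inputs $x$ and $x'$ is therefore $c_x/c_{x'}$.

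On input $x$ we have $c_x=1+U$ and $c_{x'}\ge U'$, where $U$ and $U'$ each have law $\mathrm{Bin}(F,q)$. By Chernoff bounds, $U\le(1+\varepsilon_0/4)\Lambda$ and $U'\ge(1-\varepsilon_0/4)\Lambda$, except with probability $2e^{-\varepsilon_0^2\Lambda/48}\le\delta_0$. Since $1\le\varepsilon_0\Lambda/4$, we then have
$$\frac{c_x}{c_{x'}}\le\frac{1+\varepsilon_0/2}{1-\varepsilon_0/4}\le e^{\varepsilon_0}.$$
So this mechanism is $(\varepsilon_0,\delta_0)$-differentially private.

Now change a user's $k$ real messages from $x$ to $x'$ one at a time. In each step, adding the other real messages is post-processing of the mechanism above. Chaining the $k$ inequalities gives parameters $k\varepsilon_0=\varepsilon$ and $ke^{\varepsilon}\delta_0\le\delta$. ∎

## 4 Reducing Total Influence

A typical message covers about $qd$ bins, and $\mathcal A_{\rm rep}$ credits all of them. An honest message, however, is intended for at most one bin. By Claim 3.1, each bin receives at most
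$$B=qN+\Delta$$
stray messages. Our second analyzer keeps the largest fractional part of the transcript that has this structure, up to a slack factor $1/\eta$.

Number the messages $1,\dots,N$, and let $S_i$ be the set of bins covered by message $i$. The variable $w_i$ is the weight kept for that message, and $f_{ij}$ is the part of it assigned to bin $j$.

> **Algorithm 3: $\mathcal A_\eta$, an analyzer that assigns messages to bins**
>
> Maximize $\sum_iw_i$ over $w_i\in[0,1]$ and $f_{ij}\ge0$ (for $j\in S_i$), subject to
> $$\sum_{j\in S_i}f_{ij}\le w_i\quad\text{for all }i,\qquad\sum_{i:\,j\in S_i}(w_i-f_{ij})\le\frac B\eta\quad\text{for all }j.$$
> Let $c_j=\sum_{i:\,j\in S_i}w_i$. Output $z_j=\dfrac{c_j-qN}{k(1-q)}$.

This linear program is feasible at zero, is bounded, and has $O(Nd)$ variables and constraints.

**Theorem 4.1.** *For any $\eta\in(0,1]$, the protocol $(\mathcal R_{\rm rep},\mathcal A_\eta)$ satisfies Parts a and b of Theorem 3.3. It has total influence $(1+\eta)(1+\frac1k)$ with error*
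$$\alpha_\eta=\frac{2B}{\eta k}=O\left(\frac1\eta\Big(\frac{k^2}{\varepsilon^2}\log\frac k\delta+\log d\Big)\right).$$
*If no user is corrupt, its maximum error is at most $\alpha_0$ with probability at least $9/10$.*

The main point is that an attack cannot make the analyzer discard much honest weight. Let $\mathsf{Hon}$ and $\mathsf{Cor}$ index the honest and corrupt messages. Let $R_j\subseteq\mathsf{Hon}$ index the $kh_j$ real messages for $j$.

**Claim 4.2.** *If $X_j\le B$ for all $j$, then every optimal solution has $\sum_{i\in\mathsf{Hon}}(1-w_i)\le\eta(k+1)m$.*

*Proof.* We build a second solution $(w',f')$. For honest $i$, set $w'_i=1$, and set $f'_{ij}=1$ if $i\in R_j$ and $f'_{ij}=0$ otherwise. For corrupt $i$, set $w'_i=(1-\eta)w_i$ and $f'_{ij}=(1-\eta)f_{ij}$.

The constraint for each message still holds. In the constraint for bin $j$, honest messages contribute $X_j\le B$. Corrupt messages contribute at most $(1-\eta)B/\eta$, because every term $w_i-f_{ij}$ of the original constraint is nonnegative. The total is at most $B/\eta$, so $(w',f')$ is feasible. Optimality of $w$ now gives
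$$\sum_{i\in\mathsf{Hon}}(1-w_i)\le\eta\sum_{i\in\mathsf{Cor}}w_i\le\eta(k+1)m.\qquad∎$$

*Proof of Theorem 4.1.* Parts *a* and *b* concern only the randomizer. Condition on the event of Claim 3.1, and define
$$g_j=\frac1k\sum_{i\in\mathsf{Cor}:\,j\in S_i}f_{ij},\qquad\ell_j=\frac1k\sum_{i\in R_j}(1-w_i).$$
The message constraints give $\|\vec g\|_1\le(1+\frac1k)m$. The sets $R_j$ are disjoint, so Claim 4.2 gives $\|\vec\ell\|_1\le\eta(1+\frac1k)m$.

Splitting $c_j$ by the origin of each message,
$$c_j=k(h_j+g_j-\ell_j)+\sum_{i\text{ stray for }j}w_i+\sum_{i\in\mathsf{Cor}:\,j\in S_i}(w_i-f_{ij}).$$
The last two sums together lie in $[0,B+B/\eta]$. Also,
$$\frac{c_j}k-z_j=\frac{q(N-c_j)}{k(1-q)}\in\Big[0,\frac{2B}k\Big].$$
Hence $|z_j-(h_j+g_j-\ell_j)|\le2B/(\eta k)$.

If $m=0$, Claim 4.2 forces every weight to equal 1, and the output is that of $\mathcal A_{\rm rep}$. ∎

### 4.1 Top-$t$ Selection under Attack

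**Corollary 4.3.** *Let $C$ index the $t$ largest outputs of $\mathcal A_\eta$, and let $C^*$ index the $t$ largest honest counts. Under any attack, with probability at least $9/10$,*
$$\frac1t\sum_{j\in C}h_j\ \ge\ \frac1t\sum_{j\in C^*}h_j-2\alpha_\eta-(1+\eta)\Big(1+\frac1k\Big)\frac mt .$$

*Proof.* Substitute the decomposition of Definition 2.1 into $\sum_{j\in C}z_j\ge\sum_{j\in C^*}z_j$. ∎

A per-bin guarantee would give $m$ in place of $m/t$.

## 5 A Matching Lower Bound

In this section, $\mathcal P$ is any $(\varepsilon,\delta)$-shuffle private protocol with budget $k+1$, where $k\ge0$ and $\varepsilon>0$ are arbitrary. Define
$$D=\frac{e^{-\varepsilon/2}}{80}\min\big(n^{1/4},\sqrt d\big).$$

**Theorem 5.1.** *Let $m\le n/4$ and $s$ be nonnegative integers with $ks\le m$ and $(k+1)s\le D$. There is a bin $j$ with the following property. If an interval $I$ satisfies $\Pr[z_j-h_j\in I]\ge9/10$ for every dataset and every attack by $m$ users, then $I$ has length at least $m+s$.*

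We derive the theorem from the next claim, which is proved in Sections 5.1–5.3. Let $b=\lfloor n/6\rfloor$.

**Claim 5.2.** *For such $m$ and $s$, there are a bin $j$ and two executions of $\mathcal P$, called worlds 0 and 1. Each has a random dataset independent of $\sigma$ and an attack by $m$ users. World 0 has $h_j=b$ and world 1 has $h_j=b+m+s$. The worlds can be coupled so that $\sigma$ and the transcript agree with probability at least $1/4$. The attacks do not use the corrupt users' data.*

*Proof of Theorem 5.1.* Give the analyzer the same coins in both worlds. With probability at least $\frac14-\frac2{10}>0$, the outputs agree and both guarantees hold. Then $I$ contains both $z_j-b$ and $z_j-b-m-s$. ∎

**Corollary 5.3.** *Suppose $k\ge1$ and $D\ge k+1$. If $\mathcal P$ has per-bin influence $\rho$ with error $\alpha$, then*
$$\rho\ge1+\frac1k-\frac{8\alpha}D .$$

*Proof.* Take $s=\lfloor D/(k+1)\rfloor$ and $m=ks$, so that $D/4\le m\le D\le n/4$. Theorem 5.1 gives $\rho m+2\alpha\ge m+m/k$. ∎

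We can also measure error against the counts of all $n$ users, as [CZ22] does. Let $E^*(m,k)$ be the least maximum error that an $(\varepsilon,\delta)$-shuffle private protocol with budget $k+1$ can guarantee, with probability $9/10$, under every attack by $m$ users. The protocol may depend on $m$.

**Corollary 5.4.** *With parameters as in Section 3 and $m\le D/2$,*
$$m+\frac12\Big\lfloor\frac mk\Big\rfloor\ \le\ E^*(m,k)\ \le\ m+\frac m{2k}+\alpha_0+4qm .$$

*Proof.* Apply Claim 5.2 with $s=\lfloor m/k\rfloor$. Let the corrupt users hold $j$ in world 1 and another value in world 0. The true counts then differ by $2m+s$, and the argument for Theorem 5.1 gives the lower bound.

For the upper bound, the proof of Theorem 3.3 places $z_j-h_j$ in $[-\alpha_0-4qm,\ \alpha_0+m+m/k]$. The true count lies in $[h_j,h_j+m]$. Output $z_j-m/(2k)$. ∎

The scale $n^{1/4}$ cannot be raised by more than logarithmic factors. Take the single-message protocol of [CZ22, Appendix C], send each message $k+1$ times, and give each copy weight $1/(k+1)$. In the setting of Theorem 1.1, this confines $z_j-h_j$ to an interval of length $(1+o(1))m+\tilde O(n^{1/4})$.

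### 5.1 Step One: Individual Messages Are Weakly Private

Let $\mu_x$ be the law of a uniformly chosen message of $\mathcal R(x)$, for a fixed $\sigma$. Let $L=ne^\varepsilon$. For $k=0$, the following claim is due to Cheu et al. [CSUZZ19].

**Claim 5.5.** *For all $x,x'$ and all sets $S$ of messages, $\mu_x(S)\le L\mu_{x'}(S)+\delta$.*

*Proof.* Consider the test that counts the messages in $S$ and, on finding $c$ of them, accepts with probability $\min(1,c/(k+1))$. On dataset $(x,x',\dots,x')$, the first user's messages alone make it accept with probability at least $\mu_x(S)$. On $(x',\dots,x')$, it accepts with probability at most $n\mu_{x'}(S)$. Now apply differential privacy. ∎

Taking $S=\{y:\mu_x(y)>L\mu_{x'}(y)\}$ yields
$$\sum_y\min\big(\mu_x(y),L\mu_{x'}(y)\big)\ge1-\delta\ge\tfrac12.\tag{1}$$

### 5.2 Step Two: Message Distributions Overlap

Define the overlap $\omega(\mu,\mu')=\sum_y\min(\mu(y),\mu'(y))$ and its average
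$$\gamma_x=\frac1{d-1}\sum_{x'\ne x}\omega(\mu_x,\mu_{x'}).$$
For a single pair, (1) only guarantees overlap $1/(2L)$. With many inputs, the average is much larger.

**Claim 5.6.** *Let $1/d\le\theta\le1/2$. All but at most $\theta d$ values $x$ satisfy*
$$\gamma_x\ge\frac{\theta^2}{64}\cdot\frac{\min(\sqrt L,d)}L .$$

*Proof.* Let $p=\lfloor\theta d\rfloor+1$, so that $2\le p\le d$ and $p-1\ge\theta d/2$. It suffices to find one such $x$ in every set $G$ of $p$ values. Let $V$ be the sum of $\omega(\mu_x,\mu_{x'})$ over ordered pairs of distinct elements of $G$.

For a message $y$ and a level $v>0$, define
$$A(y,v)=\big|\{x\in G:\mu_x(y)>v\}\big|,\qquad C=\max(A-1,0),\qquad C'(y,v)=C(y,v/L).$$
Write $\int$ for $\sum_y\int_0^\infty dv$. Then $\int A=p$ and $\int AC=V$. Consequently,
$$\int\mathbf 1[A\ge1]\le p,\qquad\int C^2\le V,\qquad\int(C')^2=L\int C^2\le LV .$$

Since $\mu_x(y)>v$ implies $\mu_x(y)>v/L$, the product $AC'$ counts the ordered pairs $x\ne x'$ in $G$ with $\mu_x(y)>v$ and $L\mu_{x'}(y)>v$. Summing (1) over pairs thus gives $\int AC'\ge p(p-1)/2$. We write $A=C+\mathbf 1[A\ge1]$ and apply Cauchy–Schwarz to each part:
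$$\frac{p(p-1)}2\le V\sqrt L+\sqrt{pLV}.$$
One of the two terms is at least $p(p-1)/4$, so
$$\frac V{p(p-1)}\ge\min\Big(\frac1{4\sqrt L},\frac{p-1}{16L}\Big)\ge\frac\theta{32}\cdot\frac{\min(\sqrt L,d)}L .$$
Finally, some $x\in G$ has $\gamma_x\ge\frac V{p(d-1)}\ge\frac\theta2\cdot\frac V{p(p-1)}$. ∎

Set $\gamma=\min(\sqrt n,d)/(256L)$, and note that $D\le\sqrt{\gamma n/24}$. Taking $\theta=1/2$, for every $\sigma$ at least half of the values have $\gamma_x\ge\gamma$. By averaging, some fixed bin $j$ has $\gamma_j\ge\gamma$ with probability at least $1/2$ over $\sigma$. We fix this $j$ and call those strings *good*.

### 5.3 Step Three: Constructing the Attacks

We first show that a few unusual users can hide among $b$ ordinary ones.

**Claim 5.7.** *Let $P,P_1,\dots,P_u$ be distributions with $P_i\le P/\kappa$ pointwise, where $u\le\sqrt{\kappa n/24}$. Consider a multiset of $b+u$ independent samples from $P$. Replacing $u$ of them by independent samples from $P_1,\dots,P_u$ changes its law by at most $1/4$ in total variation.*

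*Proof.* Put one sample from $P_i$ and $b$ samples from $P$ in random order. The likelihood ratio against $P^{\otimes(b+1)}$ is the average of $P_i/P$ over the $b+1$ positions. Under $P^{\otimes(b+1)}$, these terms are independent with mean 1 and variance at most $1/\kappa$. The total variation distance is therefore at most $1/(2\sqrt{\kappa(b+1)})$.

Make the $u$ replacements one at a time, hiding each among the same $b$ samples. Since $b+1\ge n/6$, the distances sum to at most $1/4$. ∎

*Proof of Claim 5.2.* In both worlds, $b$ honest users hold $j$. Another $m+s$ honest users are *swing users*. The remaining $n-b-2m-s\ge b$ honest users hold independent uniform values from $[d]\setminus\{j\}$. The swing users also hold such values in world 0, but they hold $j$ in world 1.

Fix a good $\sigma$, and let $T_0,T_1$ be the multisets of honest messages in the two worlds. We may assume that $\mathcal R$ lists its messages in random order. Let $P$ be the law of $\mathcal R(j)$, and let $Q$ be the law of $\mathcal R(x)$ for a uniform $x\ne j$. The first message has law $\mu_j$ under $P$ and law $\bar\mu=\frac1{d-1}\sum_{x\ne j}\mu_x$ under $Q$.

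By concavity of the minimum, $\omega(\mu_j,\bar\mu)\ge\gamma_j\ge\gamma$. Define the distribution
$$\nu=\frac{\min(\mu_j,\bar\mu)}{\omega(\mu_j,\bar\mu)} .$$
Let $P^*$ draw the first message from $\nu$ and the other $k$ from their conditional law under $P$. Define $Q^*$ from $Q$ in the same way. Then $P^*\le P/\gamma$ and $Q^*\le Q/\gamma$.

Mark $u=(k+1)s$ swing users, which is possible because $ks\le m$. Let $T_1^*$ be generated like $T_1$, except that marked users draw from $P^*$. Define $T_0^*$ likewise with $Q^*$. Since $u\le D$, Claim 5.7 shows that each $T_i^*$ is within distance $1/4$ of $T_i$.

Couple $T_0^*$ and $T_1^*$ so that non-swing users send identical messages and each marked user sends the same first message. Each multiset then has at most
$$(k+1)(m+s)-u=(k+1)m$$
messages that the other lacks. Composing the three couplings gives a joint law of $(T_0,T_1)$ under which, with probability at least $1/2$,
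$$|T_1\setminus T_0|=|T_0\setminus T_1|\le(k+1)m.\tag{2}$$

The attack in world $i$ reads $T_i$ and samples $T_{1-i}$ from its conditional law. If (2) holds, it sends $T_{1-i}\setminus T_i$ and fills its remaining budget with copies of a fixed message. If (2) fails or $\sigma$ is not good, it sends only the fixed message.

When (2) holds, both worlds produce the same transcript: every message at the larger of its multiplicities in $T_0$ and $T_1$, plus equal padding. The string is good with probability at least $1/2$, so the worlds agree with probability at least $1/4$. ∎

## References

[AFN+24] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. ICML 2024.

[BEM+17] A. Bittau et al. Prochlo: strong privacy for analytics in the crowd. SOSP 2017.

[CJG21] X. Cao, J. Jia, N. Z. Gong. Data poisoning attacks to local differential privacy protocols. USENIX Security 2021.

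[CSU21] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P 2021.

[CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[CZ22] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. IEEE S&P 2022. arXiv:2104.02739.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[GGKPV21] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.

[LWY22] Q. Luo, Y. Wang, K. Yi. Frequency estimation in the shuffle model with almost a single message. CCS 2022.

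[MSE25] T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362, 2025.

[WLH+26] S. Wang et al. Defense against poisoning attacks under shuffle-DP. SIGMOD 2026.

## A Blind Attacks

Say that a randomizer has *independent messages* if its $k+1$ messages are independent given the input and $\sigma$. They need not be identically distributed. All protocols in Table 1 have this property.

**Theorem A.1.** *If $\mathcal R$ has independent messages, then Theorem 5.1 and Corollary 5.3 hold for blind attacks, with $D$ replaced by $D/\sqrt{2k+2}$.*

*Proof.* We prove Claim 5.2 with blind attacks. Keep the bin $j$, the datasets and the $u$ marked users from Section 5.3, and fix a good $\sigma$. Define $P$ and $Q$ as before, but without reordering the messages. Let $\mu_{x,r}$ be the law of the $r$-th message on input $x$. Put $\kappa=\gamma/(2k+2)$, so that $u\le\sqrt{\kappa n/24}$.

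Since $\mu_x=\frac1{k+1}\sum_r\mu_{x,r}$, we have
$$\omega(\mu_j,\mu_x)\le\frac1{k+1}\sum_{r,r'}\omega(\mu_{j,r},\mu_{x,r'}).$$
So there are positions $r,r'$ for which $\omega_x:=\omega(\mu_{j,r},\mu_{x,r'})$ has average at least $2\kappa$ over $x\ne j$. The sum $W$ of those $\omega_x$ that are at least $\kappa$ thus satisfies $W\ge(d-1)\kappa$. For these $x$, define
$$\pi(x)=\frac{\omega_x}W,\qquad\nu_x=\frac{\min(\mu_{j,r},\mu_{x,r'})}{\omega_x}.$$
Then
$$\nu_x\le\frac{\mu_{j,r}}\kappa,\qquad\pi(x)\,\nu_x\le\frac{\mu_{x,r'}}{(d-1)\kappa}.\tag{3}$$

We define an ideal transcript $T^*$. Non-swing users behave honestly. Each unmarked swing user contributes independent samples from both $P$ and $Q$. For each marked user, draw $x\sim\pi$ and contribute three parts that are independent given $x$:

- one message $y\sim\nu_x$;
- a sample $\vec v$ of $\mathcal R(j)$ without its $r$-th message;
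- a sample $\vec v\,'$ of $\mathcal R(x)$ without its $r'$-th message.

In world 1, the coalition sends a fresh sample from $Q$ for each unmarked swing user. For each marked user, it draws $x\sim\pi$ and sends a fresh $\vec v\,'$. In world 0, it sends samples from $P$ and fresh copies of $\vec v$ instead. Both attacks are blind, and both use $(k+1)(m+s-u)+ku=(k+1)m$ messages.

To compare world 1 with $T^*$, condition on all of the coalition's samples, including each $x$. In $T^*$, a marked user's remaining messages $(y,\vec v)$ have a law bounded by $P/\kappa$, by the first inequality in (3). Claim 5.7 bounds the distance by $1/4$.

To compare world 0 with $T^*$, again condition on the coalition's samples. The remaining messages $(y,\vec v\,')$ are independent of them. Summing the second inequality in (3) over $x$, with the other $k$ messages attached, bounds their law by $Q/\kappa$. The distance is again at most $1/4$.

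For good $\sigma$, the two worlds are therefore within distance $1/2$, and Claim 5.2 follows. ∎

**Theorem A.2.** *Suppose that the message set is finite and that, for each $\sigma$, each $z_j$ is a nondecreasing function of a sum of per-message scores. Then Theorem 5.1 and Corollary 5.3 hold for blind attacks, whatever the randomizer.*

*Proof.* Change the attack in world 0 to repeat a message of largest score for $j$. Change the attack in world 1 to repeat a message of smallest score. Both are blind. These changes can only raise $z_j$ in world 0 and lower it in world 1. So with probability at least $1/4$, the estimate in world 0 is at least the estimate in world 1, although its honest count is smaller by $m+s$. With positive probability both guarantees also hold, which forces $I$ to have length at least $m+s$. ∎

## B One Shuffler per Message

One might try to stop users from converting fakes into votes by giving each message position its own budget. This is the multi-shuffler model of [AFN+24]. Every user, honest or corrupt, sends one message to each of $k+1$ shufflers. The analyzer sees the $k+1$ multisets, which must be jointly $(\varepsilon,\delta)$-differentially private.

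**Theorem B.1.** *If $d\ge2k+2$, then Theorem 5.1 and Corollary 5.3 hold in this model, with $D$ replaced by $D/(k+1)$.*

*Proof.* Each shuffler alone carries a private single-message protocol, so Claims 5.5 and 5.6 apply to each position. Use $\theta=1/(2k+2)$ and a union bound. For every $\sigma$, at least half of the values have average overlap at least $\kappa=\gamma/(k+1)^2$ in all positions at once. Choose $j$ and the good strings accordingly.

Now follow Section 5.3 without reordering the messages. Divide the marked users into $k+1$ groups of size $s$. Users in group $r$ draw their $r$-th message from the normalized overlap for that position, and their other messages from the conditional law. Claim 5.7 applies because $u\le D/(k+1)\le\sqrt{\kappa n/24}$.

Under the coupling, $s$ of the $m+s$ swing users send the same message to shuffler $r$ in both worlds. So the coalition needs at most $m$ messages in each shuffler to make the two transcripts equal. The rest of the proof is unchanged. ∎
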